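# Tight Bounds for Reducing Linear Composition Optimization and TD Learning to Stochastic Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear policy evaluation is a composition optimization problem, which gradient TD methods solve through a saddle-point formulation. The main alternative, exemplified by fitted value iteration, is to solve a sequence of ordinary stochastic minimization problems. We determine how long this sequence must be.

Each problem may be chosen adaptively and at random. It may use any bounded loss of a mini-batch of transitions, convex or not, with up to about $d^{3/2}$ parameters, and it is solved globally to accuracy $\delta$. For horizon $H$, target error $\epsilon\le 1/H$, small enough $\delta$ and dimension $d\ge\mathrm{poly}(1/\delta)$, the optimal number of problems is of order $\sqrt H\log(1/\epsilon)/\log(1/\delta)$ on-policy and $H\log(1/\epsilon)/\log(1/\delta)$ off-policy. Without a bound on the strong-convexity parameter, it is of order $\epsilon^{-1/2}/\log(1/\delta)$. On the same instances, constantly many problems suffice if about $d^2$ parameters are allowed.

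## 1 INTRODUCTION

Temporal difference (TD) methods estimate the value function of a policy from sampled transitions. With $d$ linear features, their target is the minimizer $\theta^*$ of the projected Bellman error

$$\ell(\theta)=\tfrac12\|b-A\theta\|^2_{M^{-1}}.\tag{1}$$

A transition provides unbiased estimates of $b$, $A$ and $M$, but not of $\ell$ or its gradient. This makes (1) a *composition* problem (Wang et al., 2017), which gradient TD (GTD) methods handle by adding a dual variable (Sutton et al., 2009; Liu et al., 2018).

Raj et al. (2022) asked how much of the theory of ordinary stochastic optimization carries over to (1). They obtained adaptive step sizes, and an $\mathcal O(1/T)$ rate free of the strong-convexity parameter $\mu$. Each such guarantee has to be proved anew for the saddle-point iteration. A *reduction* would transfer them all at once: if (1) could be solved by minimizing a few expected losses, any supervised learning method could be used as a black box.

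Fitted value iteration is such a reduction. For discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, it solves about $H\log(1/\epsilon)$ regression problems. For reversible chains, one problem is enough (Ollivier, 2018). This leaves two questions.

1. **Dependence on the horizon.** With complete freedom in the design of the losses, how many minimization problems does policy evaluation take? Does it matter whether the data are on-policy?
2. **Dependence on $\mu$.** Can a short sequence of minimization problems give a $\mu$-independent guarantee, as the saddle-point approach does?

We answer both questions up to constant factors.

### 1.1 Contributions

We count calls to an oracle that returns a $\delta$-approximate global minimizer of any bounded expected loss. Our main result, Theorem 3, gives the following in high dimension.

- **On-policy**, $\Theta(\sqrt H)$ calls are necessary and sufficient when $\epsilon\le1/H$ and $\delta$ is a large enough fixed power of $\epsilon$.
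- **Off-policy**, the answer in the same regime is $\Theta(H)$. This holds even if the features are well conditioned and closed under the Bellman operator, and fitted value iteration converges at its usual rate. No choice of losses improves on fitted value iteration by more than a factor $\log(1/\delta)$.
- **Without a bound on $\mu$**, the answer is $\Theta(\epsilon^{-1/2}/\log(1/\delta))$.

The lower bounds allow randomization, nonconvex losses, mini-batches, and nearly $d^{3/2}$ parameters per call. Some restriction on size is necessary, since a reduction that can represent the whole model needs only $\mathcal O(1+\log d/\log(1/\delta))$ calls (Theorem 4).

The proof combines two facts. First, for a nonsymmetric linear system, a step between solutions on nested subspaces can be split into two steps that are each almost as long as the original (Lemma 3.1). A minimum value is monotone in the subspace, so its decrease must be shared between the two. Second, the extra direction used in each split can be hidden among many similar directions, even after the earlier answers are known (Lemma 3.5). This is what keeps the dimension polynomial.

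### 1.2 Related Work

Earlier work falls into two groups, compared with our results in Table 1.

- **Losses and reductions.** The squared TD error gives a biased solution unless two transitions from the same state are available (Baird, 1995). Remedies include min-max objectives (Antos et al., 2008), losses on pairs of transitions (Feng et al., 2019), iterated regression (Munos and Szepesvári, 2008), and learning several Bellman iterates together (Schmitt et al., 2022; Vincent et al., 2026).
- **Oracle lower bounds.** Nemirovsky (1992) and Dereziński et al. (2026) bound the number of matrix-vector products needed to solve a linear system. Li et al. (2023) treat policy evaluation methods that stay in the span of past Bellman residuals. These bounds do not apply to our oracle, which can approximately solve a positive-definite system, an extremal eigenvalue problem or an NP-hard problem in one call. Hazan and Koren (2016) study optimization oracles in finite games, where the oracle computes best responses for a fixed payoff.

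We are not aware of an earlier lower bound for policy evaluation that covers adaptive sequences of arbitrary losses.

Several ingredients have precedents. That increments of nested Galerkin solutions can violate the Pythagorean identity is studied by Feischl (2022) and Gantumur (2026). Hiding directions by a random embedding is standard (Woodworth and Srebro, 2017). Our upper bound uses Chebyshev iteration, in blocks as in $s$-step methods (Chronopoulos and Gear, 1989). Its $\sqrt H$ dependence comes from preconditioning by the symmetric part, an idea of Concus and Golub (1976) and Widlund (1978).

| | Setting | One call | Number of calls |
|---|---|---|---|
| Fitted value iteration | stable | regression | $\mathcal O(H\log\frac1\epsilon)$ |
| Ollivier (2018) | reversible | quadratic loss | $1$ |
| Li et al. (2023) | on-policy, span methods | Bellman residual | $\Omega(H\log\frac1\epsilon)$ |
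| Dereziński et al. (2026) | condition number $\kappa$ | product with $A$ or $A^\top$ | $\Omega(\kappa\log\frac1\epsilon)$ |
| Theorem 3 | on-policy | any loss | $\Theta(\sqrt H\log\frac1\epsilon/\log\frac1\delta)$ |
| Theorem 3 | stable off-policy | any loss | $\Theta(H\log\frac1\epsilon/\log\frac1\delta)$ |
| Theorem 3 | $\mu$-free | any loss | $\Theta(\epsilon^{-1/2}/\log\frac1\delta)$ |

Table 1: Comparison with previous work. The parameter ranges for the last three rows are given in Theorem 3.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=x^\top Sx$. For a matrix, $\|\cdot\|_S$ is the induced operator norm. Complex inner products are conjugate-linear in the first argument. We identify $\mathbb C^p$ with $\mathbb R^{2p}$, so a standard Gaussian in $\mathbb C^p$ has independent $\mathcal N(0,1)$ real and imaginary parts. The letters $c,C$ denote positive universal constants.

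**Instances.** Fix $\gamma\in[1/2,1)$. An instance is the law of a transition $\xi=(\phi,r,\phi')\in\mathbb R^d\times\mathbb R\times\mathbb R^d$. It defines (1) through

$$M=\mathbb E[\phi\phi^\top],\qquad A=\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad b=\mathbb E[r\phi].$$

With $P=M^{-1}\mathbb E[\phi\phi'^\top]$, we have $A=M(I-\gamma P)$.

**Assumption 2.1.** The vector $\xi$ is centered Gaussian, $A$ is invertible, $I\preceq M\preceq3I$, $\mathbb E[\phi'\phi'^\top]\preceq24I$, and $\mathbb E[r^2]\le2$.

This assumption only strengthens the lower bounds. The algorithmic guarantee in Theorem 2 does not need it. We consider three classes of instances that satisfy it.

- **On-policy:** $\phi$ and $\phi'$ have the same law. This implies $\|P\|_M\le1$.
- **Stable off-policy:** $\sup_{t\ge0}\|P^t\|_M\le3$.
- **$\mu$-free:** $\gamma=1/2$ and $\|\theta^*\|_M\le1$, with no lower bound on the singular values of $A$.

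An instance is a Markov reward process with state $\phi$. Its conditional means are linear, so the Bellman operator preserves linear functions. In the first two classes, $\phi^\top\theta^*$ is the true value function and $\|(I-\gamma P)^{-1}\|_M\le3H$. Since $\|b\|_{M^{-1}}^2\le2$, these two classes satisfy

$$\ell(\theta)\ge\frac{\|\theta-\theta^*\|_M^2}{18H^2},\qquad\|\theta^*\|_M\le5H.\tag{2}$$

### 2.1 Reductions to Stochastic Minimization

A *query* of size $k\ge1$ and batch size $m\ge1$ consists of a set $\mathcal H$ with $\log|\mathcal H|\le k$ and a measurable loss $f(h;\xi_1,\dots,\xi_m)\in[0,1]$. Its risk is $R(h)=\mathbb E f(h;\xi_1,\dots,\xi_m)$, where the transitions are independent. A *$\delta$-oracle* returns some $h\in\mathcal H$ with $R(h)\le\min_{\mathcal H}R+\delta$.

A *reduction* makes $q\ge1$ such calls and then outputs $\hat\theta$. Each query, and the output, may depend arbitrarily on the earlier answers and on internal randomness. The reduction *solves* a class if $\ell(\hat\theta)\le\epsilon$ with probability at least $2/3$, for every instance in the class and every $\delta$-oracle.

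For Lipschitz parametric losses, discretization makes $k$ equal to the number of parameters up to a logarithmic factor. Unbounded losses are handled by clipping.

**Lemma 2.2** (Clipping). If a real-valued loss has second moment at most $V^2$ for every $h\in\mathcal H$, then one call to a $\delta$-oracle finds a hypothesis with excess risk at most $4V\sqrt\delta$ over $\mathcal H$.

*Proof.* Clip the loss at $\pm V/\sqrt\delta$ and rescale it to $[0,1]$. Clipping changes each risk by at most $V\sqrt\delta$. The oracle's error is at most $2V\sqrt\delta$ on the original scale. □

## 3 FROM NESTED SUBSPACES TO HARD INSTANCES

All our lower bounds come from one problem. Fix $\lambda>0$. A *skew system* is a centered Gaussian triple $(u,v,r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with

$$\mathbb E[uu^\top]=\mathbb E[vv^\top]=N\succeq I,\quad\mathbb E[uv^\top]=J=-J^\top,\quad\mathbb E[ru]=w,\quad\mathbb E[rv]=0.$$

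Its solution is $\vartheta=(N+\lambda J)^{-1}w$. Queries and reductions are defined as before, with $(u,v,r)$ in place of $\xi$.

**A tree of subspaces.** Fix a depth $D$ and let $\varphi=\arctan(\lambda/2)$. Put $x_0=\tan(\varphi/3)/\tan\varphi\le1/3$, and $x_j=(-1)^j$ for $j\ge1$. On $\mathbb C^{D+1}$, with basis $e_0,\dots,e_D$, define

$$B=\operatorname{diag}(t_0,\dots,t_D),\qquad t_j=1+\mathrm i\,x_j\lambda/2.$$

Thus $\arg t_0=\varphi/3$ and $\arg t_j=(-1)^j\varphi$ for $j\ge1$. For a complex subspace $F$, the *Galerkin solution* $\theta_F$ is the vector in $F$ with $B\theta_F-e_0\perp F$. Since $\operatorname{Re}\langle z,Bz\rangle=\|z\|^2$, it exists, is unique, and has norm at most one.

**Lemma 3.1** (Splitting). The nodes of the complete binary tree of depth $D$ can be labelled by pairs of complex subspaces $E\subset E^+$ so that the following hold at every node of depth $j$.

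1. $E^+\subset\operatorname{span}(e_0,\dots,e_j)$.
2. If $j<D$, the children are $(E,E')$ and $(E',E^+\oplus\mathbb Ce_{j+1})$ for some subspace $E'$.
3. $\|\theta_{E^+}-\theta_E\|^2\ge\frac34e^{-3j/\lambda}$.

*Proof.* Every pair will have the form $E^+=E\oplus\mathbb Cp$ for a unit vector $p\perp E$. Let $\hat p\in p+E$ be the vector with $B\hat p\perp E$. Define the pivot and the residual

$$a=\langle p,B\hat p\rangle=\langle\hat p,B\hat p\rangle,\qquad y=\langle p,e_0-B\theta_E\rangle.$$

Then $\theta_{E^+}=\theta_E+(y/a)\hat p$ and $\|\hat p\|^2=\operatorname{Re}a$. With $\omega=|y|^2/|a|$, this gives

$$\|\theta_{E^+}-\theta_E\|^2=\omega\cos(\arg a).\tag{3}$$

Let $\rho=2\cos(2\varphi/3)$. At depth $j$ we maintain

$$\arg a=(-1)^j\varphi/3,\qquad\omega=\rho^{-j}\cos(\varphi/3).$$

This holds at the root $(\{0\},\mathbb Ce_0)$.

To split a node, put $t=t_{j+1}$ and choose $\chi\in(0,\pi/2)$ with $|a|\cos^2\chi=|t|\sin^2\chi$. Set

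$$p'=p\cos\chi+e_{j+1}\sin\chi,\qquad p''=-p\sin\chi+e_{j+1}\cos\chi,\qquad E'=E\oplus\mathbb Cp'.$$

After $E$ is eliminated, the system in the basis $(p,e_{j+1})$ has matrix $\operatorname{diag}(a,t)$ and right-hand side $(y,0)$. The first child therefore has

$$a'=a\cos^2\chi+t\sin^2\chi,\qquad y'=y\cos\chi.$$

The two summands of $a'$ have equal modulus, and their arguments differ by $4\varphi/3$. Hence $|a'|=\rho|a|\cos^2\chi$ and $\arg a'=(\arg a+\arg t)/2=(-1)^{j+1}\varphi/3$. In particular, $\omega'=\omega/\rho$.

The two pivots multiply to the determinant, so the second child has $a''=at/a'$, and $\arg a''=\arg a'$. The ratio $y''/a''$ is the $p''$-coordinate of the reduced solution $(y/a)p$, namely $-(y/a)\sin\chi$. Thus

$$\omega''=|y''/a''|^2\,|a''|=\frac{|y|^2|t|\sin^2\chi}{|a||a'|}=\omega/\rho.$$

Finally, let $\psi=\pi/2-\varphi\le2/\lambda$. Then $\rho=\cos(2\psi/3)+\sqrt3\sin(2\psi/3)\le1+3/\lambda$. Since $\cos^2(\varphi/3)\ge3/4$, claim 3 follows from (3). □

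**The instances.** Add two *reservoirs* $\mathcal V_+$ and $\mathcal V_-$, each a copy of $\mathbb C^n$, to form the latent space $\mathbb C^{D+1}\oplus\mathcal V_+\oplus\mathcal V_-$. Let $K$ multiply $e_j$ by $\mathrm i x_j$ and $\mathcal V_\pm$ by $\pm\mathrm i$. As a real operator, $K$ is antisymmetric. Every $e_j$ with $j\ge1$ behaves like one more coordinate of a reservoir.

Draw independent standard Gaussians $\tilde v$ in the latent space and $z_0\in\mathbb C$. Set

$$\tilde u=K\tilde v+\sqrt{1-x_0^2}\;z_0e_0,\qquad r=\operatorname{Re}z_0\big/\sqrt{1-x_0^2}.$$

Then $\tilde u$ is standard Gaussian, $\mathbb E[\tilde u\tilde v^\top]=K$, $\mathbb E[r\tilde u]=e_0$, $\mathbb E[r\tilde v]=0$, and $\mathbb E[r^2]\le9/8$.

Let $\Gamma$ be a real-linear map from the latent space to $\mathbb R^d$ with independent $\mathcal N(0,1/d)$ entries. It is drawn once, as part of the instance. For a complex subspace $F\subset\mathbb C^{D+1}$, let $\Pi_F$ be the orthogonal projection onto $F\oplus\mathcal V_+\oplus\mathcal V_-$. The instance $\mathcal I(F)$ produces the triple $(u,v,r)$ with

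$$u=\Gamma\Pi_F\tilde u+u_0,\qquad v=\Gamma\Pi_F\tilde v+v_0,$$

where $u_0,v_0$ are independent standard Gaussians in $\mathbb R^d$. For every value of $\Gamma$, this is a skew system with

$$N=I+\Gamma\Pi_F\Gamma^\top,\qquad J=\Gamma\Pi_FK\Pi_F\Gamma^\top,\qquad w=\Gamma\Pi_Fe_0.$$

**Lemma 3.2** (Solutions). If $\|\Gamma^\top\Gamma-I\|\le\zeta\le1$, then $N\preceq3I$ and $\|J\|\le2$. Moreover, the solution $\vartheta_F$ of $\mathcal I(F)$ satisfies $\|\vartheta_F-\frac12\Gamma\theta_F\|\le(1+\lambda)\zeta$.

*Proof.* The first two bounds follow from $\|\Gamma\|^2\le2$. The Galerkin equation reads $\Pi_F(2I+\lambda K)\theta_F=2\Pi_Fe_0$. Therefore

$$(N+\lambda J)\tfrac12\Gamma\theta_F-w=\tfrac12\Gamma\Pi_F(I+\lambda K)\Pi_F(\Gamma^\top\Gamma-I)\theta_F.$$

The right side has norm at most $(1+\lambda)\zeta$. Also $\|(N+\lambda J)^{-1}\|\le1$, because the symmetric part of $N+\lambda J$ is at least $I$. □

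**What a query can see.** For a query, write $R(F,h)$ for its risk under $\mathcal I(F)$, and put $R^*(F)=\min_hR(F,h)$. Call a random query or hypothesis *$F$-measurable* if it is a function of $\Gamma\Pi_F$. In Lemmas 3.3 and 3.5, the expectations in the statements are over $\Gamma$.

**Lemma 3.3** (Fresh directions). Let $F\subset F'$ and $\eta_0=2m(D+1)/\sqrt d$. If the query and $h$ are $F$-measurable, then

$$|\mathbb ER(F',h)-\mathbb ER(F,h)|\le\eta_0.$$

In particular, $\mathbb ER^*(F')\le\mathbb ER^*(F)+\eta_0$.

*Proof.* Condition on $\Gamma\Pi_F$ and on all latent variables of the batch. Let $Y$ have the $2m$ latent vectors $\tilde u,\tilde v$ as columns, and put $W=Y^\top(\Pi_{F'}-\Pi_F)Y$.

The matrix $\Gamma(\Pi_{F'}-\Pi_F)$ is independent of the conditioning. Hence the observed $d\times2m$ matrix has independent Gaussian rows under both instances, with the same means. The row covariance is $I$ for $F$ and $I+W/d$ for $F'$. The Kullback–Leibler divergence is at most $\|W\|_F^2/(4d)$. By Pinsker's inequality, the total variation distance is at most $\operatorname{tr}W/\sqrt{8d}$.

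Since $\mathbb E\operatorname{tr}W\le4m(D+1)$, the first claim follows. For the second, let $h$ minimize $R(F,\cdot)$. □

So enlarging $F$ can hardly increase the minimum risk. We also need to know that adding a coordinate $e_l$, $l\ge1$, can hardly decrease it. This is where the size of the queries matters.

We use three standard facts (Talagrand, 1996; Otto and Villani, 2000; Bakry et al., 2014). Let $\mathsf g$ be a standard Gaussian measure, and let $W_2$ be the quadratic Wasserstein distance. For a probability measure $\pi$, put $\mathsf I(\pi)=\int\|\nabla\log(d\pi/d\mathsf g)\|^2d\pi$. If $\pi$ has a bounded density with respect to $\mathsf g$, let $\pi_t$ be the law of $e^{-t}Z+\sqrt{1-e^{-2t}}Z'$ for independent $Z\sim\pi$ and $Z'\sim\mathsf g$.

- **(F1)** $\mathsf I(\pi_t)$ is nonincreasing in $t$, and $\int_0^\infty\mathsf I(\pi_t)\,dt=\mathrm{KL}(\pi\|\mathsf g)$.
- **(F2)** $W_2(\pi,\pi_t)\le\int_0^t\sqrt{\mathsf I(\pi_s)}\,ds$.
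- **(F3)** If $\pi$ has a smooth positive density, then $W_2^2(\pi,\mathsf g)\le2\,\mathrm{KL}(\pi\|\mathsf g)\le\mathsf I(\pi)$.

**Lemma 3.4** (Resampling). Let $Z\in\mathbb R^{p\times n}$ and $g\in\mathbb R^p$ be standard Gaussian, and let $a$ be uniform on the unit sphere of $\mathbb R^n$, all independent. Put $Z^a=Z(I-aa^\top)+ga^\top$. Let $\sigma=\sigma(Z)$ take at most $e^{k'}$ values. For each value, let $G_\sigma$ be a function that is 1-Lipschitz in the Frobenius norm. Then

$$|\mathbb EG_\sigma(Z)-\mathbb EG_\sigma(Z^a)|\le3\sqrt{k'}\,n^{-1/4}.$$

*Proof.* Let $\pi$ be the law of $Z$ given $\sigma$, and put $\mathsf D=\mathrm{KL}(\pi\|\mathsf g)$. By (F1), (F2) and Cauchy–Schwarz,

$$W_2(\pi,\pi_t)\le\sqrt{t\mathsf D},\qquad\mathsf I(\pi_t)\le\mathsf D/t.$$

For fixed $a$, write $\pi^a$ for the image of $\pi$ under $Z\mapsto Z^a$. This operation does not increase $W_2$ distances, as one sees by using the same $g$ on both sides of a coupling.

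Let $f_t=d\pi_t/d\mathsf g$. Applying (F3) to the conditional law of $Za$ given $Z(I-aa^\top)$ yields

$$W_2^2\big(\pi_t,(\pi_t)^a\big)\le\int\|(\nabla\log f_t)a\|^2\,d\pi_t.$$

The average of the right side over $a$ is $\mathsf I(\pi_t)/n$. By the triangle inequality,

$$\mathbb E_aW_2(\pi,\pi^a)\le2\sqrt{t\mathsf D}+\sqrt{\mathsf D/(tn)}.$$

Take $t=n^{-1/2}$. The mean of $\mathsf D$ is the entropy of $\sigma$, which is at most $k'$. Jensen's inequality completes the proof. □

**Lemma 3.5** (Hiding a coordinate). Let $n\ge4m+2$, $l\ge1$ and $e_l\perp F$. Suppose that the query is $F$-measurable and takes at most $e^{k'}$ values. Then

$$\mathbb ER^*(F\oplus\mathbb Ce_l)\ge\mathbb ER^*(F)-\eta,\qquad\eta=\sqrt{2m/n}+3\sqrt{mk'/d}\;n^{-1/4}.$$

*Proof.* Let $\mathcal V$ be the reservoir on which $K$ acts as it does on $e_l$. Stack the columns of $\sqrt d\,\Gamma$ for the real and imaginary parts of $\mathcal V$ into $Z\in\mathbb R^{2d\times n}$. Stack those for $e_l$ into $g\in\mathbb R^{2d}$. Condition on the rest of $\Gamma$, so that the query is a function of $Z$.

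Let $\mathcal I_a$ be the instance $\mathcal I(F)$ with $Z$ replaced by $Z^a$. Let $R_a^*$ be the minimum risk under $\mathcal I_a$ of the original query. We compare $R_a^*$ with both sides of the claim.

*Comparison with $F$.* Given the latent variables, changing $Z$ only shifts the mean of a Gaussian with identity covariance. The total variation distance is at most half the norm of the shift. A change $\Delta Z$ gives a shift with mean square $2m\|\Delta Z\|_F^2/d$. So for a fixed query, every risk is $\sqrt{m/d}$-Lipschitz in $Z$, and so is their minimum. Lemma 3.4 gives

$$\mathbb ER_a^*\ge\mathbb ER^*(F)-3\sqrt{mk'/d}\;n^{-1/4}.\tag{4}$$

*Comparison with $F\oplus\mathbb Ce_l$.* Fix all of $\Gamma$. Let $Y\in\mathbb R^{n\times2m}$ contain the real and imaginary parts of the $\mathcal V$-components of $\tilde v$ in a batch. These also determine the $\mathcal V$-components of $\tilde u$.

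A batch from $\mathcal I_a$ has the law of a batch from $\mathcal I(F\oplus\mathbb Ce_l)$ in which $Y$ is replaced by $Y'=(I-aa^\top)Y$. Indeed, $a^\top Y$ is independent of $Y'$ given $a$, and it plays the role of the latent coordinate along $e_l$.

For uniform $a$, the laws of $Y$ and $Y'$ are both invariant under left rotations. Their Gram matrices are Wishart, with $n$ and $n-1$ degrees of freedom. By the Bartlett decomposition, the two laws differ only in $2m$ independent variables, distributed as $\chi_{\nu+1}$ and $\chi_\nu$ respectively, with $\nu\ge n-2m$. The likelihood ratio of such a pair is $x/\mathbb E\chi_\nu$. Since $\operatorname{Var}\chi_\nu\le1$,

$$\mathrm{KL}(\chi_{\nu+1}\|\chi_\nu)\le\frac{\operatorname{Var}\chi_\nu}{(\mathbb E\chi_\nu)^2}\le\frac1{\nu-1}\le\frac2n.$$

Thus $Y$ and $Y'$ are within $\sqrt{2m/n}$ in total variation. Evaluating the minimizer for $F\oplus\mathbb Ce_l$ under $\mathcal I_a$ gives

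$$\mathbb E_aR_a^*\le R^*(F\oplus\mathbb Ce_l)+\sqrt{2m/n}.$$

Together with (4), this proves the lemma. □

## 4 LOWER BOUND FOR ADAPTIVE REDUCTIONS

The oracle follows a random path in the tree and descends about $\log(1/\delta)$ levels per call. Each level halves the gap between two minimum risks. It shrinks the distance between the corresponding solutions only by a factor $1-\mathcal O(1/\lambda)$.

**Theorem 1.** There is a universal constant $C$ with the following property. Let $\lambda\ge1/2$, $\tau\in(0,1)$ and $\delta\le1/2$. Put $L=\lceil\log_2(40q/\delta)\rceil$ and $\Xi=(C\lambda q/(\tau\delta))^C$, and suppose that

$$qL\le\tfrac23\lambda\log(1/\tau),\qquad m\le d^{1/2}/\Xi,\qquad mk\le d^{3/2}/\Xi.$$

Then for every reduction with $q$ calls, there are a skew system and a $\delta$-oracle for which the output satisfies $\|\hat\vartheta-\vartheta\|\ge0.15\,\tau$ with probability at least $0.4$. The system has $N\preceq3I$, $\|J\|\le2$ and $\mathbb E[r^2]\le2$.

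*Proof.* **Parameters.** Set $D=qL$, $\zeta=\tau/(20(1+\lambda))$, $n=\lfloor\zeta^2d/120\rfloor$ and $k'=qk$. For large $C$, the hypotheses give $n\ge\max\{\zeta^2d/240,\,9,\,D+1,\,4m+2\}$, and hence

$$\eta_0\le\frac{2(D+1)}\Xi,\qquad\eta\le\frac{22}{\zeta\Xi}+12\sqrt{\frac q{\zeta\Xi}}.$$

For large $C$ we therefore have

$$2^{-L}+(D+1)\eta+2\eta_0\le\frac\delta{20q}.\tag{5}$$

**An ideal run.** Independently of $\Gamma$, choose a uniformly random root-to-leaf path $(E_j,E_j^+)_{j\le D}$ in the tree of Lemma 3.1. A further fair coin selects $F\in\{E_D,E_D^+\}$. The true instance is $\mathcal I(F)$. In the ideal run, call $i$ is answered by the first exact minimizer $h_i$ of its risk under $\mathcal I(E_{iL})$.

Condition on the internal randomness of the reduction, and fix $i$. Below, $R$ and $R^*$ refer to the $i$-th query. This query depends only on the first $(i-1)L$ steps of the path and on $\Gamma\Pi_{E_{(i-1)L}}$. It takes at most $e^{qk}$ values. Given the path and the coin, Lemmas 3.3 and 3.5 therefore apply to subspaces containing $E_{(i-1)L}$.

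**The gap halves at each level.** For $j\ge(i-1)L$, put $\Delta_j=\mathbb E[R^*(E_j)-R^*(E_j^+)]$. Step $j+1$ of the path is independent of the earlier steps, of $\Gamma$, and of the query. When we average over the two children, the terms for their common subspace cancel. By Lemma 3.5,

$$\Delta_{j+1}=\tfrac12\,\mathbb E\big[R^*(E_j)-R^*(E_j^+\oplus\mathbb Ce_{j+1})\big]\le\tfrac12(\Delta_j+\eta).$$

Since $\Delta_{(i-1)L}\le1$, we obtain $\Delta_{iL}\le2^{-L}+\eta$.

**The answers are valid.** Let $\bar F=E_{iL}^+\oplus\operatorname{span}(e_{iL+1},\dots,e_D)$. Lemma 3.1 gives $E_{iL}\subset F\subset\bar F$. By Lemma 3.3,

$$\mathbb ER(F,h_i)\le\mathbb ER^*(E_{iL})+\eta_0.$$

By Lemma 3.3 and at most $D$ applications of Lemma 3.5,

$$\mathbb ER^*(F)\ge\mathbb ER^*(\bar F)-\eta_0\ge\mathbb ER^*(E_{iL}^+)-D\eta-\eta_0.$$

Subtracting, and using (5), shows that the expected excess risk of $h_i$ on the true instance is at most $\delta/(20q)$. By Markov's inequality and a union bound, all $q$ answers are $\delta$-accurate with probability at least $0.95$.

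**The output is wrong.** The latent space has real dimension at most $6n$. With probability at least $1-2e^{-9/2}\ge0.95$, all singular values of $\Gamma$ lie within $(\sqrt{6n}+3)/\sqrt d$ of one (Davidson and Szarek, 2001). In that case $\|\Gamma^\top\Gamma-I\|\le\zeta$. Since $e^{-3D/\lambda}\ge\tau^2$, Lemmas 3.1 and 3.2 then give

$$\|\vartheta_{E_D^+}-\vartheta_{E_D}\|\ge\tfrac{\sqrt3}4\sqrt{1-\zeta}\;\tau-2(1+\lambda)\zeta\ge0.3\,\tau.$$

The ideal output does not depend on the final coin. So with probability at least $0.95/2-0.05>0.4$, the bound on $\Gamma$ holds, every answer is valid, and the output is at distance at least $0.15\,\tau$ from $\vartheta_F$.

By averaging, we can fix $\Gamma$, the path and the coin so that this event has probability at least $0.4$ over the randomness of the reduction. Let the oracle give the ideal answer whenever it is valid, and an exact minimizer otherwise. This is a $\delta$-oracle, and on the event above its run coincides with the ideal run. □

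## 5 A MATCHING REDUCTION

We now show that one call can carry out about $\log(1/\delta)$ steps of Chebyshev iteration. This section concerns problem (1) in its generic form.

Let $S\succ0$, and suppose that a sample gives unbiased estimates of $A$, $b$ and $S$. Assume that $\|S^{-1/2}AS^{-1/2}\|\le\Lambda$ and $\|b\|_{S^{-1}}\le G$. On pairs $z=(y,x)\in\mathbb R^{2d}$, use the inner product $\langle\cdot,\cdot\rangle_S$ given by $S$ in each block. Define

$$Xz=\Lambda^{-1}(S^{-1}Ax,\;S^{-1}A^\top y),\qquad g=(S^{-1}b,0).$$

The operator $X$ is self-adjoint. Its eigenvalues are plus and minus the singular values of $S^{-1/2}AS^{-1/2}/\Lambda$.

For an integer $s\ge1$, put $\alpha_j=j/(32s)$ for $j=1,\dots,4s$, and consider

$$R_v(z_1,\dots,z_{4s})=\sum_{j=1}^{4s}\Big(\langle z_j,(I+\alpha_jX)z_j\rangle_S-2\langle z_j,v\rangle_S\Big).\tag{6}$$

We have $\langle z,Xz\rangle_S=2y^\top Ax/\Lambda$ and $\langle z,g\rangle_S=y^\top b$. So if $v=g$, or if $v$ is a known vector, then (6) is linear in $(A,b,S)$. It is therefore the risk of a single-sample loss. It is a convex quadratic, minimized at $z_j=(I+\alpha_jX)^{-1}v$.

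Let $T_i$ denote the Chebyshev polynomials of the first kind.

**Lemma 5.1.** For $0\le i\le s$, there are real numbers $c_{ij}$ with $\sum_j|c_{ij}|\le2^{19s}$ and

$$\Big|T_i(x)-\sum_{j=1}^{4s}\frac{c_{ij}}{1+\alpha_jx}\Big|\le2^{-s}\qquad\text{for all }x\in[-1,1].$$

*Proof.* Put $n=4s$ and $Q(x)=\prod_j(1+\alpha_jx)$. On the circle $|x|=8$, we have $|Q|\le2^n$ and $|T_i|\le17^s$. So the $l$-th coefficient of $QT_i$ has modulus at most $17^s2^n8^{-l}$. Let $p$ be the part of $QT_i$ of degree below $n$. On $[-1,1]$ we have $Q\ge(7/8)^n$, and hence

$$|T_i-p/Q|\le\tfrac87\,17^s(2/7)^n\le2^{-s}.$$

The partial fraction coefficients of $p/Q$ are

$$c_{ij}=\frac{\alpha_j^{n-1}p(-1/\alpha_j)}{\prod_{l\ne j}(\alpha_j-\alpha_l)}.$$

The numerator has modulus at most $n17^s2^n8^{1-n}$. The denominator has modulus $(8n)^{1-n}(j-1)!(n-j)!$. Summing over $j$ and using $n^n/n!\le e^n$ gives $\sum_j|c_{ij}|\le2s\cdot17^s(4e)^{4s}\le2^{19s}$. □

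For an integer $\nu\ge1$ and a number $\kappa>1$, we use one of the two classical residual polynomials

$$\Phi_1(x)=\frac{T_\nu\big(\frac{\kappa^2+1-2\kappa^2x^2}{\kappa^2-1}\big)}{T_\nu\big(\frac{\kappa^2+1}{\kappa^2-1}\big)},\qquad\Phi_2(x)=\frac{(-1)^\nu T_{2\nu+1}(x)}{(2\nu+1)x}.$$

Both have degree $2\nu$, equal one at zero, and are bounded by one on $[-1,1]$. In addition, $|\Phi_1(x)|\le2e^{-2\nu/\kappa}$ for $1/\kappa\le|x|\le1$, and $|x\Phi_2(x)|\le1/(2\nu+1)$ on $[-1,1]$.

**Algorithm 1** Chebyshev iteration in blocks

> **Input:** integers $s,\nu$ and $\Phi\in\{\Phi_1,\Phi_2\}$. Let $q=\lceil2\nu/s\rceil$.
>
> 1. Approximately minimize $R_g$, obtaining $(z_j)$. Set $v_i=\sum_jc_{ij}z_j$ for $0\le i\le s$.
> 2. For $t=1,\dots,q-1$, approximately minimize $R_{v_{ts}}$, obtaining $(z_j)$. Set $v_{ts+i}=2\sum_jc_{ij}z_j-v_{ts-i}$ for $1\le i\le s$.
> 3. Expand $\Psi(x)=(1-\Phi(x))/x$ as $\sum_{l<2\nu}\psi_lT_l(x)$, and form $(\hat y,\hat x)=\sum_l\psi_lv_l$.
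>
> **Return** $\hat\theta=\hat x/\Lambda$.

**Theorem 2.** Suppose that $2^s\ge48\nu^3$, and that each minimization in Algorithm 1 has excess risk at most $2^{-41s}G^2$. Then

$$\|b-A\hat\theta\|_{S^{-1}}\le768\,\nu^62^{-s}G+\begin{cases}2Ge^{-2\nu/\kappa}&\text{for }\Phi_1,\text{ if }\sigma_{\min}(S^{-1/2}AS^{-1/2})\ge\Lambda/\kappa,\\[2pt]\Lambda\|\theta^*\|_S/(2\nu+1)&\text{for }\Phi_2.\end{cases}$$

*Proof.* Since $I+\alpha_jX\succeq\frac78I$, each returned $z_j$ is within $2^{-20s}G$ of its optimum. Put $\beta=3\cdot2^{-s}G$. By Lemma 5.1 and the spectral theorem, a call with $\|v\|_S\le2G$ computes every $T_i(X)v$, $i\le s$, with error at most $\beta$.

Let $\varepsilon_l=v_l-T_l(X)g$. Then $\|\varepsilon_l\|_S\le\beta$ for $l\le s$. The identity $T_{ts+i}=2T_iT_{ts}-T_{ts-i}$ shows that, as long as $\|v_{ts}\|_S\le2G$,

$$\|\varepsilon_{ts+i}-2T_i(X)\varepsilon_{ts}+\varepsilon_{ts-i}\|_S\le2\beta.\tag{7}$$

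For $i=s$, this is a perturbed Chebyshev recurrence in the self-adjoint contraction $T_s(X)$. The Chebyshev polynomial of the second kind of degree $l$ is bounded by $l+1$ on $[-1,1]$. Hence

$$\|\varepsilon_{ts}\|_S\le\big(t+(t-1)+t(t-1)\big)\beta\le2t^2\beta.$$

Inserting this in (7) and inducting on $t$ gives $\max_{l\le ts}\|\varepsilon_l\|_S\le2t^3\beta$. Since $t\le q\le2\nu$, this is at most $48\nu^32^{-s}G\le G$. That also maintains the condition $\|v_{ts}\|_S\le2G$.

By Markov's inequality for polynomials, $|\Psi|\le\max|\Phi'|\le4\nu^2$ on $[-1,1]$. So $|\psi_l|\le8\nu^2$, and $\hat z=(\hat y,\hat x)$ is within $768\nu^62^{-s}G$ of $\Psi(X)g$.

The first block of $g-X\hat z$ is $S^{-1}(b-A\hat\theta)$, and $g-X\Psi(X)g=\Phi(X)g$. The claim follows from the bounds on $\Phi_1$ and $\Phi_2$, using $g=\Lambda X(0,\theta^*)$ in the second case. □

## 6 IMPLICATIONS FOR TD LEARNING

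We can now state the main result. For the on-policy, stable off-policy and $\mu$-free classes, respectively, let

$$\mathcal Q=\sqrt H\log(1/\epsilon),\qquad\mathcal Q=H\log(1/\epsilon),\qquad\mathcal Q=1/\sqrt\epsilon.$$

**Theorem 3.** There are universal constants $c,C$ such that the following hold for each of the three classes and every $\epsilon\le c$.

(a) Suppose that $\delta\le\epsilon/H$, $d$ is even, $m\le\delta^Cd^{1/2}$ and $mk\le\delta^Cd^{3/2}$. Then every reduction that solves the class makes at least $c\,\mathcal Q/\log(1/\delta)$ calls.

(b) Suppose that $\delta\le(\epsilon/H)^C$. Then a deterministic reduction with $m=1$ and $k\le Cd\log^2(1/\delta)$ solves the class with at most $1+C\mathcal Q/\log(1/\delta)$ calls. In the on-policy case, this bound has $\log(H/\epsilon)$ in place of $\log(1/\epsilon)$.

The reduction in (b) meets the size conditions of (a) once $d\ge\mathrm{poly}(1/\delta)$. The two on-policy bounds match for $\epsilon\le1/H$.

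*Proof of (a).* We turn the skew systems of Theorem 1 into policy evaluation instances. In each case, a transition is a fixed, possibly randomized, function of $(u,v,r)$. So every query about transitions is a query about the skew system, with the same $k$ and $m$.

**On-policy.** Let $\lambda=\gamma/\sqrt{1-\gamma^2}\in[\sqrt H/3,\sqrt H]$, and put

$$\phi=\sqrt{\tfrac{1+\gamma}2}\,u+\sqrt{\tfrac{1-\gamma}2}\,v,\qquad\phi'=\sqrt{\tfrac{1+\gamma}2}\,u-\sqrt{\tfrac{1-\gamma}2}\,v.$$

Since $J$ is antisymmetric, both vectors have covariance $N$. Also $\mathbb E[\phi\phi'^\top]=\gamma N-\sqrt{1-\gamma^2}J$. Hence

$$A=(1-\gamma^2)(N+\lambda J),\qquad\theta^*=\frac{H\vartheta}{\sqrt{2(1+\gamma)}}.$$

**Off-policy.** Let $\lambda=\gamma/(1-\gamma^2)\in[H/3,H/2]$, and use a skew system in dimension $d/2$. With an independent standard Gaussian $z$, put $\phi=(u,z)$ and $\phi'=(z-v,u)$. Then $M=\operatorname{diag}(N,I)$, $b=(w,0)$, $\mathbb E[\phi'\phi'^\top]\preceq6I$, and

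$$P(x,y)=(y-N^{-1}Jx,\;x).$$

This leapfrog map preserves the quadratic form $\|x\|_N^2+\|y\|_N^2+x^\top Jy$. By Cauchy–Schwarz, $|x^\top Jy|\le\|x\|_N\|y\|_N$. So the form lies between $\frac12$ and $\frac32$ times $\|x\|_N^2+\|y\|_N^2$. Together with $I\preceq N\preceq3I$, this gives $\|P^t\|_M\le3$ for all $t$. Solving $A\theta=b$ yields

$$\theta^*=\frac H{1+\gamma}(\vartheta,\gamma\vartheta).$$

In both cases $\lambda\ge1/2$, and an output $\hat\theta$ gives an estimate $\hat\vartheta$ with $\|\hat\theta-\theta^*\|_M\ge\frac H2\|\hat\vartheta-\vartheta\|$. By (2), $\ell(\hat\theta)\ge\|\hat\vartheta-\vartheta\|^2/72$.

Let $\epsilon\le\epsilon_0=10^{-8}$ and $\tau=60\sqrt\epsilon\le\epsilon^{1/4}$. Suppose that $q<c\,\mathcal Q/\log(1/\delta)$. Then $q\le H\le1/\delta$, so $L=\mathcal O(\log(1/\delta))$ and $\Xi\le\delta^{-\mathcal O(1)}$. For small $c$ and large $C$, all hypotheses of Theorem 1 hold. It gives $\ell(\hat\theta)\ge(0.15\,\tau)^2/72>\epsilon$ with probability at least $0.4$. So the reduction does not solve the class.

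**The $\mu$-free class.** Put $H_0=\sqrt{\epsilon_0/(25\epsilon)}$, which is at least $2$ for small $c$, and let $\gamma_0=1-1/H_0$. Take the off-policy instances above for $\gamma_0$. Multiply $r$ by $1/(5H_0)$ and $\phi'$ by $2\gamma_0$, and use the discount factor $1/2$.

This leaves $A$ and $M$ unchanged and preserves Assumption 2.1. By (2), it gives $\|\theta^*\|_M\le1$. Error $\epsilon$ in the new instance corresponds to error $\epsilon_0$ in the old one, and $\delta\le\epsilon\le\epsilon_0/H_0$. The off-policy bound therefore requires $\Omega(H_0/\log(1/\delta))$ calls. □

*Proof of (b).* We first choose the parameters of Theorem 2.

In the on-policy case, take $S=(A+A^\top)/2$. Stationarity and Cauchy–Schwarz give $|z^*(M-A)z|\le\gamma z^*Mz$ for all complex $z$. Hence $M/H\preceq S\preceq2M$ and $|\arg z^*Az|\le\arcsin\gamma$. So $S^{-1/2}AS^{-1/2}$ is the identity plus an antisymmetric matrix of norm at most $\gamma/\sqrt{1-\gamma^2}$. Its singular values lie in $[1,\sqrt H]$. Use $\Phi_1$ with $\Lambda=\kappa=\sqrt H$ and $G=\sqrt{2H}$.

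In the other two cases, take $S=M$, $\Lambda=4$ and $G=\sqrt2$. Use $\Phi_1$ with $\kappa=12H$ for the stable class, and $\Phi_2$ for the $\mu$-free class.

In all cases $\ell(\theta)\le\|b-A\theta\|_{S^{-1}}^2$. The second term in Theorem 2 is at most $\sqrt\epsilon/2$ for some $\nu=\mathcal O(\mathcal Q)$, with $\log(H/\epsilon)$ in the on-policy case. Take $s=\lfloor\log_2(1/\delta)/100\rfloor$. For large $C$, we have $2^s\ge48\nu^3$, and the first term is also at most $\sqrt\epsilon/2$.

It remains to implement (6) by a query. Every optimal $z_j$, and every right-hand side, has Euclidean norm at most $4H$. Restrict each $z_j$ to a $2^{-25s}$-net of this ball. Then $k=\mathcal O(d\log^2(1/\delta))$, and the best point of the net has excess risk at most $2^{-41s}/2$.

The loss is a sum of $\mathcal O(s)$ products of two Gaussians, each with standard deviation $\mathcal O(H)$. Lemma 2.2 therefore adds an excess risk of $\mathcal O(sH^2\sqrt\delta)$, which is at most $2^{-41s}/2$ for large $C$. Theorem 2 applies, with $\lceil2\nu/s\rceil$ calls. □

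**Remark.** In the first two classes, the proof of (a) bounds the normalized value error $\|\hat\theta-\theta^*\|_M^2/H^2$ from below, and (2) transfers (b) to it. So the same bounds hold for that error measure.

## 7 THE ROLE OF SIZE AND ACCURACY

The lower bounds fail for reductions that can represent the whole model.

**Theorem 4.** If $\epsilon\le c$ and $\delta\le(\epsilon/H)^C$, each of the three classes is solved with $m=1$, $k=\mathcal O(d^2\log(1/\delta))$ and $\mathcal O(1+\log d/\log(1/\delta))$ calls.

*Proof.* Let $\Sigma=\mathbb E[\xi\xi^\top]$, so that $\|\Sigma\|\le29$. Suppose that we have an estimate with $\|\hat\Sigma-\Sigma\|_F\le\varrho$, where $\varrho\ge1$. On a $\delta^{1/4}\varrho$-net of the ball $\|U\|_F\le\varrho$, use the loss

$$\|U\|_F^2-2\langle U,\xi\xi^\top-\hat\Sigma\rangle.$$

Its excess risk is $\|\hat\Sigma+U-\Sigma\|_F^2$. Its second moment is $\mathcal O(\varrho^4)$, because $\operatorname{Var}(\xi^\top U\xi)\le2\|\Sigma\|^2\|U\|_F^2$. By Lemma 2.2, one call reduces the error to $\mathcal O(\delta^{1/4}\varrho)$.

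Start from $\hat\Sigma=0$ and $\varrho=\mathcal O(\sqrt d)$. The stated number of calls brings the error to $\mathcal O(\delta^{1/4})$. Read off $\hat A$ and $\hat b$, and minimize $\|\hat b-\hat A\theta\|$ over the ball $\|\theta\|\le5H$, which contains $\theta^*$. The result has $\ell(\hat\theta)=\mathcal O(H^2\sqrt\delta)\le\epsilon$. □

Take $\epsilon\le1/H$, let $\delta$ be a large fixed power of $\epsilon$, and let $d$ be a large fixed power of $1/\delta$. Then $\mathcal O(1)$ calls of size about $d^2$ suffice. With calls of size $d^{1.4}$ and constant batch size, $\Theta(\sqrt H)$ are needed on-policy and $\Theta(H)$ off-policy.

Some relation between $d$ and $\delta$ is also necessary. The product of two independent TD errors with $\phi_1^\top\phi_2$ is a loss of the kind used by Feng et al. (2019). Its risk is $\|b-A\theta\|^2$, and its second moment is $\mathcal O(H^4d)$ on the ball $\|\theta\|\le5H$. By Lemma 2.2, a single call with $m=2$ suffices when $\delta\le c\,\epsilon^2/(H^4d)$.

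## 8 CONCLUSIONS

We determined the number of stochastic minimization problems needed to solve linear composition problems in high dimension. Even with arbitrary losses and global minimization, on-policy evaluation takes about $\sqrt H$ of them and off-policy evaluation about $H$. A $\mu$-independent guarantee, which Raj et al. (2022) obtain from one run of a saddle-point method, takes polynomially many.

These are bounds for black-box reductions from independent transitions. They do not restrict methods that use the internal behavior of an optimizer, or long trajectories. Two cases remain open: query sizes between $d^{3/2}$ and $d^2$, and single-transition losses minimized to an accuracy that is an arbitrary inverse polynomial in $d$.
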